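# Optimal Regret in Constant Time per Period for Bandit Scheduling of n ≥ 2m Stochastic Jobs on m Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler assigns $n$ jobs with random sizes in $[0,1]$ to $m<n$ identical machines in each of $T$ periods. It knows $T$ but not the size distribution, and it observes only the total completion time. Benadè, Das and Lavastida (SPAA 2025) obtained regret $O(\frac{n^5}{m}\sqrt{T\log T})$ with $O(T+n^4)$ total work, and a lower bound of $\Omega(n\sqrt T)$ for one machine.

We give a deterministic algorithm with regret
$$O\Big(\frac{n^2}{m}\min\Big\{T,\ \frac{(nT)^{2/3}}{m^{1/6}},\ n\sqrt T\Big\}\Big).$$
After $O(n)$ initialization, it performs $O(1)$ real-RAM operations and at most one swap or move of jobs in every period. We prove a matching lower bound for all $n\ge 2m$ and all $T$. Attaining the middle term requires deliberately unbalanced schedules. When the sizes are known to be independent and $n\ge2m$, we show that the optimal regret is $\Theta(\frac{n^2}{m}\min\{T,\sqrt{nT}\})$, and we attain it with $O(T+n^2\log\log n)$ total work.

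**CCS Concepts:** Theory of computation → Scheduling algorithms; Online learning algorithms.

**Keywords:** stochastic scheduling, bandit feedback, minimax regret

## 1 Introduction

If the mean job sizes are known, running jobs in order of increasing mean minimizes the expected total completion time [17]. A system that sees the same kinds of jobs repeatedly can hope to learn this order. Benadè, Das and Lavastida [7] asked how to do so when only the cost of the whole schedule is reported, and when the scheduler has very little time to compute.

The model is as follows. There are $n$ jobs, $m<n$ identical machines, a known horizon $T$, and an unknown distribution $\mathcal D$ on $[0,1]^n$ with mean $\mu$. The coordinates may be correlated. A *schedule* assigns the jobs to machines and orders the jobs on each machine. Its *coefficient vector* $x$ has $x_j$ equal to one plus the number of jobs that follow $j$ on its machine. With sizes $P$, the total completion time is $\langle x,P\rangle$.

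In period $t$ the algorithm $\mathcal A$ commits to a schedule $x^t$. A fresh sample $P^t\sim\mathcal D$ is drawn, and only $\langle x^t,P^t\rangle$ is revealed. With $\mathrm{OPT}=\min_x\langle x,\mu\rangle$,
$$\mathrm{Regret}(\mathcal A,T)=\mathbb E\sum_{t=1}^T\big(\langle x^t,\mu\rangle-\mathrm{OPT}\big).$$

We count *work* on a unit-cost real RAM with floors, powers and logarithms. We also charge for writing the schedule. It is stored as $m$ linked lists and is changed by *edits*, each of which swaps two jobs or moves one job. An algorithm is *constant-work* if, after $O(n)$ initialization, it uses $O(1)$ work and at most one edit in every period. Its total work is then $O(T+n)$.

The algorithms of [7] use constant amortized work once $T\ge n^4$, but on one machine their upper and lower regret bounds differ by a factor of $n^4\sqrt{\log T}$. Recent algorithms for general linear bandits [12, 19] have smaller regret and need far more computation. This raises the following question.

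> *What is the optimal regret as a function of $n$, $m$ and $T$, and can a constant-work algorithm attain it?*

### 1.1 Our Contributions

We answer both parts for $n\ge 2m$. All hidden constants are absolute. Define
$$R_{\rm gen}=\frac{n^2}{m}\min\Big\{T,\ \frac{(nT)^{2/3}}{m^{1/6}},\ n\sqrt T\Big\},\qquad R_{\rm ind}=\frac{n^2}{m}\min\big\{T,\ \sqrt{nT}\big\}.$$

**Single Machine:** Our first result lowers the regret bound of [7, Theorem 1.1] by a factor of $n^2\sqrt{\log T}$, and lowers the total work from $O(T+n^4)$ to $O(T+n)$.

**Theorem 1.1.** *Let $m=1$.*

*(a) There is a deterministic constant-work algorithm with regret $O(n^3\sqrt T)$ for every $\mathcal D$.*

*(b) There is a deterministic algorithm with regret $O(n^{5/2}\sqrt T)$ for every $\mathcal D$ with independent coordinates. Its total work is $O(T+n^2\log\log n)$, and it can be made constant-work if $T\ge n^3$.*

The algorithm keeps an ordered partition of the jobs into blocks. It measures all blocks at once and then splits them permanently. It does not wait until a split is certain to be correct. Instead it cuts where mistakes are cheap, and we show that such places always exist.

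**Parallel Setting:** The same algorithm has regret $O(n^3\sqrt T/m)$ on $m$ machines. For $n^2/\sqrt m\ll T\ll n^2m$, it is better to explore by overloading one machine. This amplifies the signal from that machine's jobs while raising the noise by only a constant factor.

**Theorem 1.2.** *Let $1\le m<n$ and $T\ge1$.*

*(a) There is a deterministic constant-work algorithm with regret $O(R_{\rm gen})$ for every $\mathcal D$.*

*(b) There is a deterministic algorithm with regret $O(R_{\rm ind})$ for every $\mathcal D$ with independent coordinates, with the work bounds of Theorem 1.1(b).*

**Lower Bound:** Both rates are optimal when there are at least two jobs per machine on average.

**Theorem 1.3.** *Let $n\ge 2m$ and $T\ge1$. Every algorithm, possibly randomized, has regret $\Omega(R_{\rm gen})$ for some $\mathcal D$, and regret $\Omega(R_{\rm ind})$ for some $\mathcal D$ with independent coordinates.*

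In this range, the theorems settle two questions left open in [7]: the dependence on $n$, and a lower bound for parallel machines. Some restriction on $m$ is necessary. For $m=n-1$ it suffices to solve an $n$-armed bandit problem with costs in $[0,n+1]$, so regret $O(n^{3/2}\sqrt T)$ is possible [4].

### 1.2 Related Work

The closest work is [7], from which we take the problem and the idea of comparing two schedules that differ by swaps. The same authors later used local search to obtain regret $O(n^{12}\epsilon^{-4}\log^3T)$ on one machine against the weaker benchmark $(1+\epsilon)\mathrm{OPT}$ [8].

Our problem is a linear bandit in dimension $n$. Wang [19] and Gopalan [12] recently proved $O(d\sqrt T)$ regret for normalized linear bandits in dimension $d$. After rescaling, either result gives regret $O(n^3\sqrt T/m)$ here, so this upper bound is not new if work is ignored. Wang's algorithm computes optimal designs over the surviving actions, of which there can be exponentially many. Gopalan's uses a sort and $O(n^2)$ further operations in every period. Similarly, noise-dependent confidence sets [1] give the rate $R_{\rm ind}$ up to logarithms if work is ignored. Our contributions are the work bounds at the optimal regret, the smaller regret at intermediate horizons, and the matching lower bounds. Related models include adversarial bandits on the permutahedron [3] and linear bandits with parameter noise [10].

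Several of our tools have earlier sources. Zoghi et al. [20] refine an ordered partition to learn a ranking from per-item feedback. Rejwan and Mansour [16] use Hadamard designs with aggregate feedback, and our codes are a form of orthogonal variable-length spreading codes [2]. It is known that estimation from differences on a three-dimensional lattice has bounded variance [6]. Confidence levels that relax toward the horizon appear in [4, 5, 19], and $O(\log\log T)$ phases appear in [15].

Our lower bound uses the common-noise idea of Cohen, Hazan and Koren [9] and a Fisher information argument in the style of the van Trees inequality [11]. Costly but informative actions are also known to produce a $T^{2/3}$ regime in sparse linear bandits [13].

## 2 Proofs of Results

A random variable $\xi$ is *$\sigma$-subgaussian* if $\mathbb E e^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. In this case $\Pr(|\xi-\mathbb E\xi|>v)\le2e^{-v^2/(2\sigma^2)}$. The parameters $\sigma^2$ add over independent sums. By Hoeffding's lemma, a variable with values in $[0,S]$ is $(S/2)$-subgaussian.

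### 2.1 Single Machine Setting

We work with general slot weights so that the analysis can be reused. There are $n$ *slots* with known weights $c_1\ge\dots\ge c_n\ge0$ and sum $S$. In this subsection a schedule places one job in each slot, and $x_j$ is the weight of the slot holding $j$. Sorting by increasing mean is optimal. We assume that the cost of every schedule is $\sigma$-subgaussian for a known $\sigma>0$. One machine is the case $c_i=n+1-i$.

**Definition 2.1.** Let $\mathcal B=(B_1,B_2,\dots)$ be an ordered partition of the jobs into *blocks*. A schedule *respects* $\mathcal B$ if $B_1$ fills the first $|B_1|$ slots, $B_2$ fills the next $|B_2|$, and so on. Let $\mathrm{best}(\mathcal B)$ be the least expected cost of such a schedule. Let $\mathrm{spread}(\mathcal B)$ be the greatest such cost minus the least.

Both quantities are sums over blocks. Any schedule respecting $\mathcal B$ can be reached from any other by at most $n$ swaps inside blocks.

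**Lemma 2.2.** *Suppose that phase $p$ of an algorithm lasts at most a deterministic number $T_p$ of periods and uses only schedules respecting $\mathcal B_p$. Suppose that $\mathcal B_1$ has one block and that $\mathcal B_{p+1}$ arises by splitting blocks of $\mathcal B_p$ in place. Then the regret is at most*
$$T\sum_p\mathbb E\big[\mathrm{best}(\mathcal B_{p+1})-\mathrm{best}(\mathcal B_p)\big]+\sum_pT_p\,\mathbb E\big[\mathrm{spread}(\mathcal B_p)\big].$$

*Proof.* A schedule in phase $p$ has expected cost at most $\mathrm{best}(\mathcal B_p)+\mathrm{spread}(\mathcal B_p)$. The sequence $\mathrm{best}(\mathcal B_p)$ starts at OPT and is nondecreasing. ∎

When discussing one block $B$ of size $b$, we renumber its slots $1,\dots,b$ and set
$$d_i=c_i-c_{b+1-i}\quad(1\le i\le b/2),\qquad \Lambda_B=\max_{i\le b/2}\sqrt i\,d_i .$$
We call $B$ *active* if $b\ge2$ and $\Lambda_B>0$. In an inactive block all weights are equal, so the order is irrelevant. Given a sampling budget $U$, we will estimate the jobs of an active block to accuracy
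$$\delta_B=\frac{\sigma}{\Lambda_B}\sqrt{\frac bU}.\tag{1}$$

For an interval $I$ of slots, let $M(I)=\min_z\sum_{i\in I}|c_i-z|$, with $M(\emptyset)=0$. If disjoint intervals lie inside $I$, their values of $M$ sum to at most $M(I)$.

Suppose that $x$ and $x'$ differ only by rearranging the jobs in $I$, and that numbers $\nu_j$ attached to these jobs lie in an interval of length $w$. The entries of $x-x'$ sum to zero and $\|x-x'\|_1\le2M(I)$. Hence
$$|\langle x-x',\nu\rangle|\le w\,M(I).\tag{2}$$

Algorithms 1 and 2 give the method. The procedure Estimate is constructed in Lemma 2.3.

**Algorithm 1: Refine**

```
Data: horizon T, noise level σ, initial budget U0 with n ≤ U0 ≤ T
1  𝓑 ← one block containing all jobs;  ℓ ← ⌊log2(T/U0)⌋
2  repeat until T periods have passed          // one phase
3      U ← T·2^(−ℓ)
4      μ̂ ← Estimate(𝓑, U)
5      replace each active block B by Split(B, μ̂, 3ℓδ_B, 2^⌈ℓ/3⌉)
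6      swap jobs inside the old blocks until the schedule respects 𝓑
7      ℓ ← ⌊0.9ℓ⌋
```

**Algorithm 2: Split**

```
Data: block B, estimates μ̂, radius r > 0, integer K ≥ 1
1  List the jobs of B against its slots in increasing order of μ̂
2  Divide ℝ into windows [4ri, 4r(i+1)), i ∈ ℤ, and group the windows
   into cells of K consecutive windows
3  For a window W, let I(W) be the interval of slots whose listed
   jobs have estimates in W
4  In each cell, choose a window minimizing M(I(W)) and cut at its midpoint
5  Return, in order, the nonempty sets {j ∈ B : τ ≤ μ̂_j < τ'}
   for consecutive cuts τ < τ'
```

Split takes $O(b\log b)$ work, whatever the value of $K$. The position of the cut in a cell containing no estimates is irrelevant. In any other cell we take the first empty window if there is one, and otherwise scan the windows. Each $M(I)$ takes $O(|I|)$ work.

**Lemma 2.3.** *There is a deterministic procedure* Estimate$(\mathcal B,U)$ *with the following properties.*

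*(i) It runs for at least $U$ and at most $O(U+n)$ periods, using only schedules that respect $\mathcal B$.*

*(ii) It uses $O(1)$ work per period, plus $O(n^2)$ overhead that includes all edits.*

*(iii) For each job $j$ in each active block $B$, it returns $\hat\mu_j=\mu_j+\beta_B+e_j$. Here $\beta_B$ is common to the block, and $e_j$ has mean zero and is $\delta_B$-subgaussian.*

*The same holds if further jobs that never move contribute to the cost, provided the total cost is $\sigma$-subgaussian.*

*Proof.* We measure $O(b)$ differences of means in each active block, all at once, and then apply least squares.

*Choosing the differences.* Fix an active block. Choose $a\le b/2$ with $\Lambda_B=\sqrt a\,d_a$. Let $L=\lceil b^{1/3}\rceil$, so that $b\le L^3\le4b$. Consider the torus $\mathbb Z_L^3$, with a directed edge from each vertex to its successor in each of the three coordinates. Fix a map $\psi$ from the vertices onto $B$ that is at most four-to-one.

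An edge $g=(v,v')$ represents the difference $\Delta_g=\mu_{\psi(v)}-\mu_{\psi(v')}$. If $\psi(v)=\psi(v')$, we use the exact estimate $y_g=0$. The remaining edges form a loopless multigraph on $B$ with at most $12b$ edges and maximum degree at most $24$.

Color these edges greedily with $47$ colors, and divide the color classes into matchings of at most $a$ edges. This gives at most $47+12b/a\le36b/a$ matchings. Add empty matchings until their number is a power of two $k_B\le72b/a$, and number them from $0$.

For $i\le a$, call the slot pair $(i,b+1-i)$ a *channel* of *length* $k_B$. Assign the $i$th edge $g$ of each matching to the $i$th channel, and write $d_g=d_i\ge d_a$.

*Orthogonal codes.* The lengths of the channels in all blocks sum to at most $72n$. Let $N$ be the power of two in $[72n,144n)$. List all channels by nonincreasing length. The *offset* of a channel is the sum of the lengths of the earlier channels, and is less than $N$.

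For an edge $g$ in matching $l$ of block $B$, whose channel has offset $o$, define
$$\phi_g(s)=\mathbf 1[s\equiv l \bmod k_B]\,(-1)^{s\odot o},\qquad 0\le s<N.$$
Here $s\odot o$ is the inner product of the binary expansions. Note that $\|\phi_g\|_2^2=N/k_B$.

These vectors are pairwise orthogonal. Edges on the same channel have disjoint supports. For two different channels, let the earlier one have length $k$. Their offsets differ by at least $k$, so they differ in a binary digit of value at least $k$. Flipping this digit of $s$ preserves both congruence conditions and negates the product of the two signs.

*Measurement.* For each $s$, construct two schedules as follows. In every active block, place the jobs of matching $s\bmod k_B$ on their channels. In the first schedule, the tail of $g$ takes the heavier slot if $\phi_g(s)=1$ and the lighter slot otherwise. The second schedule reverses every placed pair. All other jobs occupy the remaining slots of their blocks, identically in both schedules.

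Run each schedule for $\rho=\lceil2U/n\rceil$ periods. Let $Y_s$ be the first average cost minus the second. The $Y_s$ are independent and $\sigma\sqrt{2/\rho}$-subgaussian. The jobs that were not reversed cancel in expectation, so
$$\mathbb EY=\sum_g d_g\Delta_g\,\phi_g .$$
Thus $y_g=k_B\langle\phi_g,Y\rangle/(Nd_g)$ has mean $\Delta_g$.

For coefficients $\alpha_g$ on the edges of one block, we can write $\sum_g\alpha_gy_g=\langle u,Y\rangle$. Orthogonality gives
$$\|u\|_2^2\le\frac{k_B\|\alpha\|_2^2}{Nd_a^2}\le\frac{b\,\|\alpha\|_2^2}{n\Lambda_B^2}.$$
Since $\rho\ge 2U/n$, the variable $\sum_g\alpha_gy_g$ is $\delta_B\|\alpha\|_2$-subgaussian.

*Least squares.* Let $A$ be the edge–vertex incidence matrix of the torus, so that $\mathbb Ey=A(\mu\circ\psi)$. Let $\hat z=A^+y$, where $A^+$ is the pseudoinverse. The torus is connected, so $\mathbb E\hat z$ equals $\mu\circ\psi$ plus a constant. For each job $j$, choose $v\in\psi^{-1}(j)$ and return $\hat\mu_j=\hat z_v$.

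To prove (iii), it remains to show that every row of $A^+$ has norm at most one. The squared norm of row $v$ is $((A^\top A)^+)_{vv}$. The characters of $\mathbb Z_L^3$ diagonalize $A^\top A$, with eigenvalues
$$\sum_{i=1}^34\sin^2(\pi w_i/L)\ \ge\ \frac{16\|w\|_\infty^2}{L^2},\qquad w\in\mathbb Z^3\cap(-L/2,L/2]^3 .$$
For $p\ge1$, at most $26p^2$ of these vectors have $\|w\|_\infty=p$. Therefore
$$((A^\top A)^+)_{vv}\le\frac1{L^3}\sum_{1\le p\le L/2}26p^2\cdot\frac{L^2}{16p^2}<1.$$

*Resources.* There are $2N\rho$ periods, which gives (i). Each period updates one running sum. For each $s$, the table of signs $(-1)^{s\odot o}$ over $0\le o<N$ takes $O(N)$ work by doubling. Installing the two schedules by swaps inside blocks, and updating all the inner products, takes $O(n)$ more. Finally, conjugate gradients started at zero computes $\hat z$ from $A^\top A\hat z=A^\top y$ exactly in at most $L^3$ iterations, each costing $O(b)$. This gives (ii). ∎

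To analyze Split, we need three facts about the weights. The third is the source of the cheap cuts.

**Lemma 2.4.** *Consider an active block of size $b$, and write $\Lambda=\Lambda_B$.*

*(i) $M([b])\le3\Lambda\sqrt b$.*

*(ii) Any two arrangements $x,x'$ of the block satisfy $\|x-x'\|_{4/3}\le8\Lambda b^{1/4}$.*

*(iii) Any family of disjoint intervals $I\subseteq[b]$ satisfies $\big(\sum_I\sqrt{M(I)}\big)^2=O(\Lambda\sqrt b)$.*

*Proof.* Let $z$ be the median weight and put $\bar\imath=\min\{i,b+1-i\}$. Then $|c_i-z|\le\Lambda/\sqrt{\bar\imath}$, and the middle slot of an odd block has $c_i=z$. Part (i) follows from $2\sum_{i\le b/2}i^{-1/2}\le3\sqrt b$. Part (ii) follows from $(2\sum_{i\le b/2}i^{-2/3})^{3/4}\le4b^{1/4}$ and the triangle inequality.

For (iii), divide the slots into a left half, $i\le(b+1)/2$, and a right half. For each power of two $s\le b$, the slots of one half with $s\le\bar\imath<2s$ form a *zone of scale $s$*. A zone is an interval of at most $s$ slots whose weights differ by at most $\Lambda/\sqrt s$.

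First consider the intervals contained in a given zone. Each satisfies $M(I)\le|I|\,\mathrm{range}(I)$, where the range is the largest weight minus the smallest. The lengths sum to at most $s$. By monotonicity, the ranges sum to at most $\Lambda/\sqrt s$. By Cauchy–Schwarz, these intervals contribute at most $\Lambda^{1/2}s^{1/4}$ to $\sum_I\sqrt{M(I)}$.

Charge every other interval to a zone of largest scale $s$ that it meets. The interval contains an end slot of this zone, so each zone is charged at most twice. All slots of the interval have $\bar\imath<2s$, so
$$M(I)\le2\Lambda\sum_{i<2s}i^{-1/2}\le6\Lambda\sqrt s.$$
Each zone thus accounts for $O(\Lambda^{1/2}s^{1/4})$. The geometric sum over zones is $O(\Lambda^{1/2}b^{1/4})$. ∎

The next lemma is deterministic and allows arbitrary errors.

**Lemma 2.5.** *Suppose that $\hat\mu_j=\mu_j+\beta+e_j$ on an active block $B$ of size $b$. Write $\Lambda=\Lambda_B$, and put*
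$$\tilde e_j=\operatorname{sign}(e_j)(|e_j|-r)_+,\qquad H=8\Lambda b^{1/4}\|\tilde e\|_4 .$$
*When $B$ is replaced by* Split$(B,\hat\mu,r,K)$*:*

*(i) the value of* best *increases by at most $O(r\Lambda\sqrt b/K^2)+H$;*

*(ii) the new blocks contribute at most $30Kr\Lambda\sqrt b+H$ to* spread.

*Proof.* Put $\nu_j=\mu_j+\beta+\tilde e_j$, so that $\|\nu-\hat\mu\|_\infty\le r$. For any two arrangements of $B$, Hölder's inequality and Lemma 2.4(ii) give
$$|\langle x-x',\mu\rangle-\langle x-x',\nu\rangle|\le H.\tag{3}$$

Consecutive cuts are at most $8Kr$ apart, so $\nu$ varies by at most $10Kr$ on each new block. Sum (2) over the new blocks, and apply Lemma 2.4(i) and (3). This proves (ii).

For (i), start from an arrangement $x^\nu$ sorted by $\nu$. For each cut $\tau$, the jobs with $\nu_j\in[\tau-r,\tau+r)$ occupy an interval $I_\tau$ of slots. These intervals are disjoint, because cuts are at least $4r$ apart. Re-sort each $I_\tau$ by $\hat\mu$, and call the result $x$.

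Jobs with $\nu_j<\tau-r$ have $\hat\mu_j<\tau$, and jobs with $\nu_j\ge\tau+r$ have $\hat\mu_j\ge\tau$. So, for every cut $\tau$, the arrangement $x$ places all jobs with $\hat\mu_j<\tau$ before the others. That is, $x$ respects the new partition.

Let $W_\tau=[\tau-2r,\tau+2r)$ be the window of $\tau$. The $i$th smallest entries of $\nu$ and $\hat\mu$ differ by at most $r$, so $I_\tau\subseteq I(W_\tau)$. By the choice of window, $\sqrt{M(I(W_\tau))}$ is at most the average of $\sqrt{M(I(W))}$ over the $K$ windows of its cell. By (2) and Lemma 2.4(iii),
$$\langle x-x^\nu,\nu\rangle\le2r\sum_\tau M(I(W_\tau))\le\frac{2r}{K^2}\Big(\sum_W\sqrt{M(I(W))}\Big)^2=O\Big(\frac{r\Lambda\sqrt b}{K^2}\Big).$$

Finally, let $x^\mu$ be an arrangement sorted by $\mu$. By (3) and the optimality of $x^\nu$ for $\nu$,
$$\langle x-x^\mu,\mu\rangle\le\langle x-x^\mu,\nu\rangle+H\le\langle x-x^\nu,\nu\rangle+H.\qquad∎$$

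The permanent loss falls as $K^{-2}$, while the temporary loss grows only as $K$. This makes the regret summable over phases.

**Lemma 2.6.** *For $n\le U_0\le T$, Algorithm 1 has regret $O(n\sigma\sqrt T+U_0S)$ and total work $O(T+n^2\log\log n)$. If $U_0\ge n^2$, it has a constant-work implementation with the same regret bound.*

*Proof.* The values of $\ell$ are deterministic and strictly decreasing. A phase with $\ell=0$ exhausts the horizon during Estimate. For the analysis, let every phase run to completion, ending with that call to Estimate. This can only increase the regret.

Fix a phase with $\ell\ge1$ and condition on the history before it. In an active block write $\delta=\delta_B$, so that $r=3\ell\delta$. The subgaussian tail bound gives
$$\mathbb E\tilde e_j^{\,4}=\int_0^\infty4v^3\Pr(|e_j|>r+v)\,dv\le 2e^{-r^2/(2\delta^2)}\int_0^\infty4v^3e^{-v^2/(2\delta^2)}dv=16\delta^4e^{-9\ell^2/2}.$$
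By Jensen's inequality, $\mathbb E\|\tilde e\|_4\le2b^{1/4}\delta e^{-\ell}$. By (1), $\Lambda_B\sqrt b\,\delta=b\sigma/\sqrt U$. The quantities in Lemma 2.5 therefore satisfy
$$\mathbb EH\le\frac{16\,b\sigma e^{-\ell}}{\sqrt U},\qquad r\Lambda_B\sqrt b=\frac{3\ell\,b\sigma}{\sqrt U}.$$

Sum over blocks, using $U=T2^{-\ell}$ and $K=\Theta(2^{\ell/3})$. If the phase turns $\mathcal B$ into $\mathcal B'$, then
$$\mathbb E[\mathrm{best}(\mathcal B')-\mathrm{best}(\mathcal B)]=O\Big(\frac{n\sigma}{\sqrt T}\,\ell\,2^{-\ell/6}\Big),\qquad\mathbb E[\mathrm{spread}(\mathcal B')]=O\Big(\frac{n\sigma}{\sqrt T}\,\ell\,2^{5\ell/6}\Big).$$

The next phase lasts $O(T2^{-0.9\ell})$ periods. The first phase lasts $O(U_0)$ periods and has spread at most $S$. By Lemma 2.2, the regret is at most
$$O(U_0S)+O(n\sigma\sqrt T)\sum_{\ell\ge1}\ell\big(2^{-\ell/6}+2^{-\ell/15}\big)=O(U_0S+n\sigma\sqrt T).$$

There are $O(\log\log T)$ phases, each with overhead $O(n^2)$. The total overhead is $O(n^2\log\log n)$ if $T\le n^3$, and $O(T)$ otherwise.

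Now suppose $U_0\ge n^2$. Perform the overhead at the rate of one operation or one swap per period. In these extra periods, run the schedule currently stored and discard its cost. Whether a period is used for measurement is decided before its sizes are drawn, so the measurements have the same distribution as before.

Every swap stays inside a block of the partition with which the phase began. Hence all intermediate schedules respect that partition. The phase gains $O(n^2)=O(U)$ periods, and the regret calculation is unchanged. ∎

*Proof of Theorem 1.1.* Here $S\le n^2$. For (a), use $\sigma=S/2$ and $U_0=n^2$ when $T\ge n^2$. For smaller $T$, any fixed schedule has regret at most $ST\le n^3\sqrt T$.

For (b), independence allows $\sigma=\|c\|_2/2\le n^{3/2}$. Use $U_0=n$ when $n\le T<n^3$, and $U_0=n^2$ when $T\ge n^3$. In both cases $U_0S\le n^{5/2}\sqrt T$. For $T<n$, use a fixed schedule. ∎

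### 2.2 Parallel Setting

Put
$$q=\lceil n/m\rceil,\qquad c_i=\lceil(n+1-i)/m\rceil,\qquad S=\sum_ic_i .$$
Since $c_i\le q$ and $c_i+c_{n+1-i}\ge q$, we have
$$\frac{n^2}{2m}\le\frac{nq}2\le S\le nq\le\frac{2n^2}m.\tag{4}$$

In any schedule, at most $m$ jobs share a given coefficient. Hence the $i$th largest coefficient is at least $c_i$. Call a schedule *balanced* if its coefficient vector is a rearrangement of $c$. The round-robin schedule is balanced, and some balanced schedule is optimal. Section 2.1 therefore applies to the slots of the round-robin schedule.

For intermediate horizons we use a different algorithm.

**Lemma 2.7.** *Let $h=\lceil n/\sqrt m\rceil$ and $T\ge nh$. There is a deterministic constant-work algorithm with regret $O(S\,(nh)^{1/3}T^{2/3})$.*

*Proof.* We have $\max\{2,q,\sqrt n\}\le h\le n$ and $h^2=\Theta(S)$. Set $\gamma=(nh/T)^{1/3}\le1$. Cover the jobs by $O(n/h)$ groups of exactly $h$ jobs, each containing job 1.

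Start from the round-robin schedule and move jobs to the first machine until it holds $h$ jobs. The other machines hold at most $q$ jobs each. The coefficients sum to at most $h^2+nq\le3h^2$. So each period has regret $O(S)$, and the cost is $\sigma$-subgaussian for $\sigma=3h^2/2$.

For each group in turn, swap its jobs onto the first machine. Apply Lemma 2.3 to these $h$ jobs as one block, with budget $U=h^2/\gamma^2$, keeping all other jobs fixed. The weights are $h,h-1,\dots,1$. Taking $i=\lceil h/4\rceil$ shows that $\Lambda\ge h^{3/2}/8$, so (1) gives $\delta\le12\gamma$.

For each job $j$, take one group containing it and form $\tilde\mu_j=\hat\mu_j-\hat\mu_1$ from that group's estimates. Then $\tilde\mu_j=\mu_j-\mu_1+\eta_j$, where $\mathbb E|\eta_j|\le24\gamma$.

Now restore the original machine loads, and swap jobs to reach the balanced schedule $\tilde x$ sorted by $\tilde\mu$. Use it for all remaining periods. If $x^*$ is an optimal balanced schedule, then
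$$\langle\tilde x-x^*,\mu\rangle=\langle\tilde x-x^*,\tilde\mu-\eta\rangle\le q\|\eta\|_1 .$$
The expectation of the right side is $O(\gamma S)$.

As in Lemma 2.6, perform all overhead at one operation or edit per period. Each group takes $O(U+h^2)$ periods, and the final sort takes $O(n\log n)=O(nh)$. So $\tilde x$ is installed within $O(nh/\gamma^2)$ periods. The regret is
$$O\big(S\,nh/\gamma^2+S\gamma T\big)=O\big(S(nh)^{1/3}T^{2/3}\big).\qquad∎$$

*Proof of Theorem 1.2.* For (a), consider three constant-work algorithms.

- A fixed balanced schedule has regret at most $ST$.
- If $T\ge nh$, Lemma 2.7 gives regret $O(S(nT)^{2/3}m^{-1/6})$. If $T<nh$, the fixed schedule meets this bound.
- If $T\ge n^2$, Lemma 2.6 with $\sigma=S/2$ and $U_0=n^2$ gives regret $O(Sn\sqrt T)$. If $T<n^2$, the fixed schedule meets this bound.

Choose the algorithm with the smallest bound and apply (4).

For (b), use $\sigma=\|c\|_2/2\le q\sqrt n/2$ and choose $U_0$ as in Theorem 1.1(b). Both terms in Lemma 2.6 are then $O(S\sqrt{nT})$. For $T<n$, use a fixed balanced schedule. ∎

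Lemma 2.6 also covers machines with different known speeds. The $k$th last job on a machine of speed $v$ has coefficient $k/v$, and an optimal schedule uses the $n$ smallest coefficients [14]. Once these slots are listed, we obtain a constant-work algorithm with regret $O(nS\sqrt T)$, where $S$ is the sum of their weights. We do not claim a matching lower bound for arbitrary speeds.

### 2.3 Lower Bound

Assume $n\ge2m$, and keep the notation $q,c,S$ of Section 2.2. Lemma 2.7 shows that unbalanced schedules can help, so the proof must charge for the extra information they provide.

Let $f(z)=4\cos^2(2\pi z)$ for $|z|\le1/4$, and $f(z)=0$ otherwise. This is a continuously differentiable density with mean zero. Its Fisher information is $J_0=\int_{f>0}(f')^2/f=16\pi^2$.

Fix $\gamma\in(0,1/4]$. Draw $\theta$ uniformly from $[-\gamma,\gamma]^n$ once, before the first period, and put $\mu_j=\frac12+\theta_j$. We use two families of instances, where $Z,Z_1,\dots,Z_n$ are independent with density $f$:
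$$\text{common noise: }P_j=\mu_j+Z,\qquad\qquad\text{independent noise: }P_j=\mu_j+Z_j .$$
All sizes lie in $[0,1]$. It suffices to bound the regret $\bar R$ averaged over $\theta$. By fixing its random choices, we may assume that the algorithm is deterministic.

Under a schedule $x$, the noise $\langle x,P-\mu\rangle$ has a continuously differentiable, compactly supported density $f_x$ that does not depend on $\theta$. Let $J(x)$ be its Fisher information.

Multiplying a variable by $a$ divides its Fisher information by $a^2$. Stam's inequality [18] says that the reciprocal Fisher information of an independent sum is at least the sum of the reciprocal Fisher informations of its terms. Therefore
$$J(x)=\frac{J_0}{\|x\|_1^2}\ \text{ for common noise},\qquad J(x)\le\frac{J_0}{\|x\|_2^2}\ \text{ for independent noise}.\tag{5}$$

Write $x=\bar x+\check x$, where $\bar x_j=\min\{x_j,q\}$. The $i$th largest entry of $\bar x$ is still at least $c_i$. Hence $\|\bar x\|_1\ge S$ and $\langle\bar x,\mu\rangle\ge\mathrm{OPT}$. Since $\mu_j\ge1/4$, we obtain two bounds on the regret of one period:
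$$\langle x,\mu\rangle-\mathrm{OPT}\ge\tfrac14\|\check x\|_1,\tag{6}$$
$$\langle x,\mu\rangle-\mathrm{OPT}\ge\big(\tfrac S2-\mathrm{OPT}\big)+\langle\bar x,\theta\rangle.\tag{7}$$

**Lemma 2.8.** $\mathbb E[S/2-\mathrm{OPT}]\ge\gamma nq/27$.

*Proof.* For each $i\le n/2$, place jobs $i$ and $n+1-i$ in slots $i$ and $n+1-i$, giving the heavier slot to the smaller mean. If $n$ is odd, the middle job takes the middle slot. The minimum and maximum of two independent uniform variables on $[-\gamma,\gamma]$ have means $-\gamma/3$ and $\gamma/3$. So the average cost of this schedule is $S/2-\gamma D/3$, where $D=\sum_{i\le n/2}(c_i-c_{n+1-i})$.

If $km<n$, exactly $\min\{km,n-km\}$ of these slot pairs have one weight at most $k$ and the other above $k$. With $p=\lfloor n/m\rfloor\ge2$, it follows that
$$D\ge m\sum_{k=1}^{p-1}\min\{k,p-k\}=m\Big\lfloor\frac{p^2}4\Big\rfloor\ge\frac{m(p+1)^2}9\ge\frac{nq}9.\qquad∎$$

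**Lemma 2.9.** *Let $F=\mathbb E\sum_t\|x^t\|_2^2\,J(x^t)$, averaged also over $\theta$. If $\gamma^2F/n\le1/729$, then $\bar R\ge\gamma nqT/54$.*

*Proof.* Let $X=\sum_t\bar x^t\in[0,qT]^n$. This is a function of the observed costs $y=(y_1,\dots,y_T)$. Given $\theta$, these costs have density
$$p_\theta(y)=\prod_tf_{x^t}\big(y_t-\langle x^t,\mu\rangle\big),$$
where $x^t$ depends only on $y_1,\dots,y_{t-1}$.

There are finitely many schedules. So $p_\theta(y)$ is continuously differentiable in $\theta$, with bounded derivatives and uniformly bounded support. Its derivatives vanish wherever it is zero. Differentiating under the integral gives
$$\frac{\partial}{\partial\theta_j}\mathbb E_\theta X_j=\mathbb E_\theta[X_jV_j],\qquad V_j=-\sum_tx_j^t\,\frac{f'_{x^t}}{f_{x^t}}\big(y_t-\langle x^t,\mu\rangle\big).$$
The summands of $V_j$ are martingale differences, because $\int f_x'=0$. Thus $\mathbb E_\theta V_j^2=\mathbb E_\theta\sum_t(x_j^t)^2J(x^t)$, and $\sum_j\mathbb EV_j^2=F$.

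For a continuously differentiable function $g$, integration by parts gives
$$\int_{-\gamma}^\gamma s\,g(s)\,ds=\int_{-\gamma}^\gamma\frac{\gamma^2-s^2}2\,g'(s)\,ds.$$
Apply this to $\mathbb E_\theta X_j$ as a function of $\theta_j$. Then sum over $j$ and use Cauchy–Schwarz:
$$|\mathbb E\langle X,\theta\rangle|\le\frac{\gamma^2}2\,qT\sum_j\mathbb E|V_j|\le\frac{\gamma^2}2\,qT\sqrt{nF}\le\frac{\gamma nqT}{54}.$$
Summing (7) over the periods and applying Lemma 2.8 finishes the proof. ∎

*Proof of Theorem 1.3.* Let $\kappa=10^{-3}$, so that $3J_0\kappa^2<1/729$.

For independent noise, (5) gives $F\le J_0T$. Take $\gamma=\kappa\min\{1,\sqrt{n/T}\}$. Lemma 2.9 applies and gives $\bar R=\Omega(R_{\rm ind})$.

For common noise, note that a machine holding $\|x\|_\infty$ jobs contributes at least $\|x\|_\infty^2/2$ to $\|x\|_1$. Using also $\|x\|_1\ge S\ge nq/2$, we obtain
$$\frac{\|x\|_2^2}{\|x\|_1^2}\le\frac{q\|x\|_1+\|x\|_\infty\|\check x\|_1}{\|x\|_1^2}\le\frac2n+\frac{\sqrt2\,\|\check x\|_1}{S^{3/2}}.$$
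Together with (5) and (6), this gives
$$F\le J_0\Big(\frac{2T}n+\frac{6\bar R}{S^{3/2}}\Big).\tag{8}$$

Take
$$\gamma=\kappa\min\Big\{1,\ \Big(\frac{n\sqrt S}T\Big)^{1/3},\ \frac n{\sqrt T}\Big\},$$
and suppose that $\bar R<\gamma nqT/54$. By (4), $6\bar R\le\gamma ST$. Then (8) yields
$$\frac{\gamma^2F}n\le J_0\Big(\frac{2\gamma^2T}{n^2}+\frac{\gamma^3T}{n\sqrt S}\Big)\le3J_0\kappa^2<\frac1{729},$$
which contradicts Lemma 2.9. Hence $\bar R\ge\gamma nqT/54$, and this is $\Omega(R_{\rm gen})$ by (4). ∎

If an algorithm uses only balanced schedules, then $\check x^t=0$ and the second term of (8) disappears. Taking $\gamma=\kappa\min\{1,n/\sqrt T\}$ then gives regret $\Omega(\frac{n^2}m\min\{T,n\sqrt T\})$. So for $n\ge2m$ and $T=n^2$, every such algorithm is suboptimal by a factor of $\Omega(m^{1/6})$.

## 3 Conclusion and Future Work

For $n\ge2m$, we have determined the minimax regret of completion time scheduling with bandit feedback, up to constant factors, at every horizon and for both correlated and independent sizes. For correlated sizes, the optimal rate is attained with constant work and at most one edit per period.

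Three questions remain open. The first is the optimal regret when $n-m=o(n)$. The second is whether constant work suffices for the optimal rate with independent sizes when $n\ll T\ll n^3$. The third, raised in [7], is the extension to weighted completion time and to makespan. Neither objective is described by fixed slot weights, so our splitting argument does not apply directly.
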